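# False Confidence of the Gaussian Projection Filter after Loss of Lock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the Gaussian projection particle filter reports when a static state is observed indefinitely with one measurement too few, as in GPS with three satellites. The observations then determine only a curve. We assume that the sensor is smooth, that the curve has nonzero curvature, and that the number of particles is infinite or grows at a sufficient polynomial rate. With probability tending to one as the prior concentrates, the estimate converges to a wrong point of the curve, while the variance reported along the curve tends to zero like $n^{-1/2+o(1)}$. Multiplied by $\sqrt n$ and by a curvature, this variance has a limit law that depends on neither the sensor nor the prior. For a symmetric continuous-time quadratic model with $l$ missing measurements, we find a transition. The time-averaged variance has order $\sqrt{\log t/t}$ for $l=2$, and order $t^{-2/(l+2)}$ for $l\ge3$.

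## 1 Introduction

A nonlinear filter returns an estimate of the state together with a measure of its uncertainty. The second output matters most when the observations do not determine the state, because the filter must then preserve its uncertainty in the unobserved directions.

Projection and assumed density filters keep the conditional density in a parametric family [2][3]. Azimi-Sadjadi and Krishnaprasad [1] combined this idea with particle filtering by fitting an exponential family to the particles at each epoch. The Gaussian case was also developed in [4]. The error bounds in [1] concern a finite horizon and a bounded set of parameters. The main experiment there is a loss of lock that leaves three GPS satellites in view. In it the Gaussian projection particle filter keeps a useful estimate and the extended Kalman filter (EKF) does not.

This experiment suggests a question. *If the lock never returns, does the projection filter preserve its uncertainty about the coordinate it cannot observe?*

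The long-time theory of recursive Gaussian approximation that we know of concerns identifiable models. Opper [5] argued that moment matching is asymptotically efficient in such models, and Bernstein–von Mises theorems for related recursions are proved in [6][7]. For curved measurements or constraints, [8][9] analyze a single Gaussian approximation. The closest work on unobservable directions shows that the EKF acquires spurious information as its linearization point moves [10][11][12]. We have not found a rate or a limit law for the spurious information acquired by exact moment matching. Its mechanism is different, since it operates even when the Jacobian never changes.

We answer the question in the negative for a static state. Theorem 1 treats a general smooth sensor with one missing measurement, nonzero curvature, a concentrated prior and sufficiently many particles. It gives a pathwise expansion of the covariance and a universal limit law. Every confidence ellipsoid of fixed level eventually excludes the true state, and infinitely many particles do not prevent this.

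The exponent has a geometric interpretation. The conditional density lies in a curved tube of width $n^{-1/2}$, and a straight segment inside that tube has length of order $n^{-1/4}$ at most. This picture is not reliable in general. Theorem 2 shows, in a symmetric continuous-time model, that it misses a logarithm when two measurements are missing and gives the wrong exponent when three or more are missing.

Section 2 states the problem. Section 3 expands one step of the filter, and Section 4 studies the limit diffusion. Sections 5 and 6 contain the two theorems. Section 7 applies the first to GPS.

## 2 Loss of Lock, Problem Setup

The state $x_*\in\mathbb R^{k+1}$ is constant in time and has law $\mathcal N(x^\circ,\varepsilon^2\Sigma)$, where $\Sigma$ is a fixed positive definite matrix. We observe

$$y_n=h(x_*)+v_n\in\mathbb R^k,\qquad n\ge1,\tag{1}$$

where the $v_n$ are i.i.d. $\mathcal N(0,I)$ and independent of $x_*$. A noise covariance $R$ is reduced to this case by replacing $h$ with $R^{-1/2}h$. We put

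$$t_0=\varepsilon^{-2},\qquad t_n=t_0+n.$$

One can think of the prior as the result of $t_0$ epochs with full lock.

**A 1 [Regularity]** *The map $h$ is Borel, it is smooth near $x^\circ$, and $Dh(x^\circ)$ has rank $k$.*

Near $x^\circ$ the level sets of $h$ are therefore curves. Let $\hat e(x)$ be a unit vector spanning $\ker Dh(x)$, and let

$$\kappa(x)=\big|\nabla^2h(x)[\hat e(x),\hat e(x)]\big|.$$

This vanishes exactly where the level curve has zero curvature.

**A 2 [Curvature]** $\kappa(x^\circ)>0$.

For the Gaussian family and a static state, Algorithm 2 of [1] takes the following form. We allow the number of particles to vary.

**Algorithm 1** *Gaussian Projection Particle Filtering*

- *Step 1. Set $m_0=x^\circ$, $P_0=\varepsilon^2\Sigma$ and $n=0$.*
- *Step 2. Apply Bayes' rule to $q_n=\mathcal N(m_n,P_n)$, obtaining $\pi_{n+1}\propto q_n\exp(-\frac12|y_{n+1}-h|^2)$.*
- *Step 3. Draw $N_n$ independent particles from $\pi_{n+1}$.*
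- *Step 4. Let $(m_{n+1},P_{n+1})$ be their sample mean and covariance, which is the maximum likelihood fit.*
- *Step 5. Increase $n$ by one and return to Step 2.*

When $N_n=\infty$, Step 4 uses the exact mean and covariance of $\pi_{n+1}$. We write $J_n=P_n^{-1}$. We denote by $\mathcal F_n$ the $\sigma$-field generated by $x_*$, by $v_1,\dots,v_n$ and by the particles of the first $n$ iterations.

## 3 One Step of the Filter

The leading terms in the following lemma are familiar from recursive variational approximation [13]. What we need is the size of the remainders, uniformly in the condition number of $P$.

**Lemma 1** *Let $h$ and its derivatives up to order three be bounded. Let $q=\mathcal N(m,P)$, $J=P^{-1}$, $G=Dh(m)$ and $\psi=-\frac12|y-h|^2$. Suppose that*

$$\max(1,|y|)\le\lambda,\qquad \|P\|+\|GPG^T\|^{1/2}\le\vartheta,$$

*and that $\lambda\vartheta$ is smaller than a constant depending on $h$. Then the mean $m'$ and the inverse covariance $J'$ of $\pi\propto qe^\psi$ satisfy*

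$$J'=J-E_q\nabla^2\psi+O(\lambda^2\vartheta^{3/2}),\qquad J'(m'-m)=E_q\nabla\psi+O(\lambda^3\vartheta^2).$$

**Proof:** Write $x=m+P^{1/2}z$. Taylor's formula gives $|\psi(x)-\psi(m)|\le C\lambda\vartheta(1+|z|^2)$. Hence

$$\|d\pi/dq-1\|_{L^2(q)}\le C\lambda\vartheta.\tag{2}$$

Put $g=E_q\nabla\psi$, $\Lambda=E_q\nabla^2\psi$ and $\phi=\nabla\psi-g-\Lambda(x-m)$. Both $\phi$ and $D\phi$ have mean zero under $q$, and

$$|\phi|\le C\lambda\vartheta(1+|z|^2),\qquad \|D\phi\|\le C\lambda\vartheta^{1/2}(1+|z|).$$

By (2),

$$E_\pi\phi=O(\lambda^2\vartheta^2),\qquad \Theta:=E_\pi D\phi+\operatorname{Cov}_\pi(\phi)=O(\lambda^2\vartheta^{3/2}).$$

Let $\tilde J=J-\Lambda$. Then $\|\tilde J^{-1}\|\le2\vartheta$ and $\nabla\log\pi=-\tilde J(x-m)+g+\phi$. Integration by parts against $1$, $x$ and $\phi$ gives

$$\tilde J(m'-m)=g+E_\pi\phi,\qquad \tilde JP'=I+\operatorname{Cov}_\pi(\phi,x),\qquad \tilde J\operatorname{Cov}_\pi(x,\phi)=\Theta,$$

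where $P'=(J')^{-1}$. The last two identities yield $\tilde JP'\tilde J=\tilde J+\Theta$. Therefore

$$J'=\tilde J-(I+\Theta\tilde J^{-1})^{-1}\Theta,$$

which is the first claim. The second follows from the first identity, since $|m'-m|\le C\lambda\vartheta$. ◇

## 4 The Limit Diffusion

Both theorems rest on the following system. Here $l\ge1$ is an integer, $Z>0$, and one scalar Brownian motion $w$ drives both equations:

$$dU=-dw+\frac{l}{2Z}\,dt,\qquad dZ=-dw+\Big(\frac{l+2}{2Z}-\frac Ut\Big)dt.\tag{3}$$

Set $\tau=\log t$, $V=U/\sqrt t$, $Y=Z/\sqrt t$ and $X=(l+2)V-lY$. With the Brownian motion $B$ defined by $dB_\tau=dw/\sqrt t$, the system becomes autonomous:

$$\begin{aligned}dX&=\Big(\alpha X+\frac{l^2}{l+2}Y\Big)d\tau-2\,dB,&\alpha&=\frac{l-2}{2(l+2)},\\ dY&=\Big(\frac{l+2}{2Y}-V-\frac Y2\Big)d\tau-dB,&V&=\frac{X+lY}{l+2}.\end{aligned}\tag{4}$$

Let $\mathcal L$ be its generator, and put $Q=X^2+l^2Y^2$ and $F=1+Q^2+1/Y$. Direct computation gives

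$$\begin{aligned}\mathcal LQ&=4+l^2(l+3)+2\alpha X^2-\frac{l^2(3l+2)}{l+2}Y^2,\\ \mathcal L\frac1Y&=-\frac{l}{2Y^3}+\frac V{Y^2}+\frac1{2Y}\le-\frac1{4Y^3}+C(1+Q^{3/2}).\end{aligned}\tag{5}$$

The quadratic variation of $Q$ grows at rate at most $CQ$, so $\mathcal LF\le CF$. By the Lyapunov criterion [14], solutions exist for all time and $Y$ never reaches zero.

**Lemma 2** *Let $l=1$.*

*(a) Consider two solutions of (3) with the same $w$, the second having an additional drift $f(t)\in\mathbb R^2$. Let $\rho(t)$ be the distance between their values of $(3U-Z,Z)$. Then for $t\ge s$,*

$$\rho(t)\le t^{1/3}\Big(s^{-1/3}\rho(s)+4\int_s^tr^{-1/3}|f(r)|\,dr\Big).$$

*(b) For $\delta>0$ and any solution of (4) started at a given point at time $\tau_0$,*

$$\mathbb P\big(F_\tau\ge e^{\delta\tau}\text{ for some }\tau\ge\tau_0\big)\le e^{-\delta\tau_0}(F_{\tau_0}+C/\delta).$$

*Moreover $\log Y_\tau=o(\tau)$ almost surely.*

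*(c) System (4) has a unique invariant law, and every solution converges to it in distribution.*

**Proof:** (a) Put $\Xi=3U-Z$. Then

$$d\Xi=-2\,dw+\frac{\Xi+Z}{3t}\,dt,\qquad dZ=-dw+\Big(\frac3{2Z}-\frac{\Xi+Z}{3t}\Big)dt.$$

The noise cancels in the differences $\delta\Xi$ and $\delta Z$. Since $1/Z$ is decreasing in $Z$,

$$\tfrac12(\rho^2)'\le\frac{(\delta\Xi)^2-(\delta Z)^2}{3t}+4\rho|f|\le\frac{\rho^2}{3t}+4\rho|f|.$$

Integration gives the claim.

(b) For $l=1$ we have $\mathcal LQ\le8-Q/3$, so (5) gives $\mathcal LF\le C-cF$. Thus $e^{-\delta\tau}(F+C/\delta)$ is a positive supermartingale. Its maximal inequality gives the bound. Its almost sure boundedness, for every $\delta>0$, gives the last assertion.

(c) By (a), two solutions of (4) with the same noise approach each other at rate $e^{-\tau/6}$. This gives the Feller property, uniqueness and convergence. Existence follows from $\mathcal LF\le C-cF$ by the Krylov–Bogoliubov argument, because $F$ has compact sublevel sets in $\mathbb R\times(0,\infty)$. ◇

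We denote the $Y$-marginal of the invariant law by $\nu$. It is not a point mass, because $Y$ has nonzero quadratic variation.

## 5 Projection Particle Filtering with One Missing Measurement

**Theorem 1** *Assume (A1) and (A2), and run Algorithm 1 with $t_n^6\le N_n\le\infty$. On an extension of the probability space there are an event $\mathcal G_\varepsilon$, whose probability tends to one as $\varepsilon\to0$, and a stationary solution $(X,Y)$ of (4) with $l=1$, such that the following hold almost surely on $\mathcal G_\varepsilon$.*

*(a) The estimate $m_n$ converges to a point $m_\infty\ne x_*$ with $h(m_\infty)=h(x_*)$.*

*(b) With $\hat e$ and $\kappa$ evaluated at $m_\infty$, and with a finite random constant in the remainder,*

$$P_n=\frac{\hat e\hat e^T}{\kappa\sqrt{t_n}\;Y_{\log t_n}}+O(n^{-3/5}).$$

*In particular $\|P_n\|=n^{-1/2+o(1)}$ and $(x_*-m_n)^TP_n^{-1}(x_*-m_n)\ge n^{1/2-o(1)}$.*

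*Furthermore, for fixed small $\varepsilon$ and conditionally on $\mathcal G_\varepsilon$, the variable $\big(\kappa(m_\infty)\sqrt n\,\|P_n\|\big)^{-1}$ converges in distribution to $\nu$ as $n\to\infty$.*

The exact conditional law behaves differently. By martingale convergence it tends to the law of $x_*$ given $h(x_*)$, which has no atoms near $x^\circ$.

The proof occupies the rest of this section. We impose provisional bounds on the filter, expand its increments, and show that the bounds improve themselves.

### 5.1 Coordinates and Conventions

Choose orthonormal coordinates $x=(\xi,\zeta)\in\mathbb R^k\times\mathbb R$ with the $\zeta$-axis along $\ker Dh(x^\circ)$. Put

$$A=\partial_\xi h,\qquad e=(-A^{-1}\partial_\zeta h,\,1),\qquad b=\nabla^2h[e,e].$$

Fix a closed ball $\mathcal B$ centered at $x^\circ$ such that $h$ is smooth near $\mathcal B$, the map $(h,\zeta)$ is a chart on it, and $A^{-1}$ and $1/|b|$ are bounded on it.

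We usually omit the index $n$ and write $t=t_n$. A prime denotes the value at $n+1$, and $\Delta$ denotes an increment. We abbreviate $v=v_{n+1}$. The quantities $A$, $e$, $b$, $G=Dh$ and $H^i=\nabla^2h^i$ are evaluated at $m$. The $\zeta$-component of $m$ is $\mu$. Define

$$D=(J_{\xi\xi})^{-1},\quad u=(-DJ_{\xi\zeta},\,1),\quad j=u^TJu,\quad \gamma=Gu,\quad \eta=h(x_*)-h(m).$$

Thus $1/j$ is the reported variance of $\zeta$, and $\gamma$ measures the misalignment between the Gaussian and the level curve. Block inversion gives

$$Ju=(0,j),\qquad P=\frac{uu^T}{j}+\operatorname{diag}(D,0),\qquad u-e=(A^{-1}\gamma,0),\qquad \gamma=-AD\,(Je)_\xi.\tag{6}$$

Let $T=t_0+\lfloor t_0^2/\log^6t_0\rfloor$ and $S=t_0+\sqrt t$. We choose a large constant $M$ and a small absolute constant $a>0$, and then take $\varepsilon$ small. Let $\bar n$ be the first index at which one of the following bounds fails:

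$$|m-x^\circ|\le t_0^{-1/4},\quad \|D\|\le M/t,\quad \|J\|\le Mt,\quad |\gamma|\le Mt_0/t+t^{-0.4},\tag{7}$$

$$\begin{aligned}|\eta|&\le t^{-1/2}\log^2t,&j&\ge j_0/2&&\text{if }t\le T,\\ |\eta|&\le t^{-1/2+a},&j&\ge t^{1/2-a}&&\text{if }t>T.\end{aligned}\tag{8}$$

Note that $j_0=t_0/\Sigma_{\zeta\zeta}$, and that $t_0\le\sqrt t\log^3t$ when $t\ge T$.

We write $\tilde O(f)$ for a quantity bounded by $C't^{Ca}f$. Here $C$ is absolute and $C'$ is independent of $n$ and $\varepsilon$. Only finitely many values of $C$ occur, and we take $a$ so small that $Ca<0.01$ for all of them. For a deterministic sequence $f$ we write $\langle f\rangle$ for a term

$$\beta_nv_{n+1}+\tilde O(t^{-1/2}f),\qquad\text{where }\beta_n=\tilde O(f)\text{ is }\mathcal F_n\text{-measurable}.$$

Suppose that $|\beta_i|\le f_i$. The sub-Gaussian maximal inequality and a union bound show that, with probability tending to one, for all $s<n$,

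$$\Big|\sum_{s\le i<n}\beta_iv_{i+1}\Big|\le\min\Big\{\log t_n\Big(\sum_{s\le i<n}f_i^2\Big)^{1/2},\ \log t_s\Big(\sum_{i\ge s}f_i^2\Big)^{1/2}\Big\}.\tag{9}$$

We apply (9) to finitely many sequences. In each, $\beta_i$ is replaced by zero if $i\ge\bar n$ or if $\beta_i$ exceeds its stated bound. On the event where all these inequalities hold, the estimates below show that no replacement occurs before $\bar n$.

The event $\mathcal G_\varepsilon$ consists of these inequalities, the bounds $|x_*-x^\circ|\le\varepsilon\log t_0$ and $|v_{n+1}|\le\log t_n$ for all $n$, and the further conditions added in Sections 5.2 and 5.5. We work on this event. There (7) and (8) hold at $n=0$.

### 5.2 The Increments

Let $n<\bar n$. By (6)–(8), $u$ is bounded and

$$\begin{gathered}1/j=\tilde O(1/S),\qquad \|P\|=\tilde O(t^{-1/2}),\qquad \gamma/j=\tilde O(t^{-0.9}),\qquad |\gamma|^2/j=\tilde O(1/t),\\ PG^T=\tilde O(t^{-0.9}),\qquad GPG^T=\tilde O(1/t).\end{gathered}$$

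We may modify $h$ outside $\mathcal B$ so that it is smooth and bounded, with bounded derivatives. Indeed, the moments of $q$ of order at most four over $\mathcal B^c$ are $O(\exp(-t^{1/3}))$, the likelihood is at most one, and the normalizing constant is at least $\exp(-C\log^2t)$. The modification therefore changes the update by less than any power of $1/t$. Lemma 1 now applies with $\lambda=O(\log t)$ and $\vartheta=\tilde O(t^{-1/2})$.

By (2), $\pi_{n+1}$ has bounded fourth moments in the coordinates that standardize it. In those coordinates, Chebyshev's inequality bounds the errors of the sample mean and covariance by $t^{-2}$, except with conditional probability $Ct^4/N_n$. The sum of these probabilities tends to zero, and we add these error bounds to $\mathcal G_\varepsilon$. Since $\|J\|\le Mt$, sampling changes $J'$ and $J'\Delta m$ by $O(1/t)$.

Put $\bar G=E_qDh$ and $\bar H^i=E_q\nabla^2h^i$. They differ from $G$ and $H^i$ by $O(\|P\|)$. Put also $r=y_{n+1}-E_qh$. Taylor's formula and (6) give

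$$r=v+\eta-\frac b{2j}+\tilde O(t^{-0.9}).\tag{10}$$

In particular, multiplying $r$ by an $\mathcal F_n$-measurable coefficient of size $\tilde O(f)$ produces a term $\langle f\rangle$.

We have $\nabla\psi=Dh^T(y-h)$ and $-\nabla^2\psi=Dh^TDh-\sum_i(y-h)^i\nabla^2h^i$. Odd centered Gaussian moments vanish, so

$$\begin{aligned}\operatorname{Cov}_q(\nabla h^i,h^i)&=H^iP\nabla h^i(m)+O(\|P\|^2),\\ \operatorname{Cov}_q(\nabla h^i)&=H^iPH^i+O(\|P\|^2).\end{aligned}$$

Also $\operatorname{Cov}_q(h^i,\nabla^2h^i)=O(\vartheta^{3/2})$ by Cauchy–Schwarz. Lemma 1 thus yields

$$\Delta J=\bar G^T\bar G+\sum_iH^iPH^i-\sum_ir^i\bar H^i+\tilde O(t^{-3/4}),\tag{11}$$

$$J'\Delta m=\bar G^Tr-\sum_iH^iP\nabla h^i(m)+\tilde O(1/t).\tag{12}$$

In particular $\Delta J=O(\log t)$. From (12) and the identity $\Delta m=PJ'\Delta m-P\,\Delta J\,\Delta m$ we obtain

$$\Delta m=P\bar G^Tr+\tilde O(t^{-1.4})=\langle t^{-0.9}\rangle.\tag{13}$$

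Multiply the same identity by $G$, and use $\Delta\eta=-G\Delta m+O(|\Delta m|^2)$. This gives

$$\Delta\eta=-\Gamma r+\tilde O(t^{-1.8}),\qquad \Gamma:=GP\bar G^T=ADA^T+\frac{\gamma\gamma^T}j+\tilde O(t^{-1.4}).\tag{14}$$

Since $(Ju)_\xi=(J'u')_\xi=0$, we have $\Delta u=(-D'(\Delta J\,u)_\xi,\,0)=\tilde O(1/t)$. Consequently

$$\Delta j=u^T\Delta J\,u+\tilde O(1/t),\qquad j'\Delta\mu=u'^TJ'\Delta m=u^TJ'\Delta m+\tilde O(1/t).$$

Insert (11), (12) and (6), and use $\nabla^2h(m)[u,u]=b+O(|\gamma|)$. The result is

$$\Delta j=|\gamma|^2-b\cdot r+\frac{|b|^2}j+\langle t_0/t+t^{-0.4}\rangle+\tilde O(t^{-3/4}),\tag{15}$$

$$j'\Delta\mu=\gamma\cdot r-\frac{b\cdot\gamma}j+\langle t^{-1/2}\rangle.\tag{16}$$

The increments of $m$, $\eta$ and $j$ are small compared with their bounds in (7) and (8). Those three bounds therefore still hold at $\bar n$, up to a factor of two.

### 5.3 Alignment with the Curve

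In this subsection we improve (7) for all $n\le\bar n$. Summing (13) gives

$$|m_n-m_s|=\tilde O(t_s^{-0.4}),\qquad s\le n,\tag{17}$$

where the suppressed power is a power of $t_s$. This improves the bound on $m$.

Summing (11) and using (17) gives

$$J_n=J_0+\sum_{s<n}G_s^TG_s+\tilde O(\sqrt t)=J_0+nG^TG+\tilde O(t^{0.6}).\tag{18}$$

Hence $\|J\|\le Ct$ and $\|D\|\le C/t$, with $C$ independent of $M$ once $\varepsilon$ is small. Moreover

$$tADA^T=I+O(t_0/t)+\tilde O(t^{-0.4}).\tag{19}$$

To control $\gamma$ we introduce

$$W_n=t_0(\mu_n-\mu_0)+\sum_{s<n}(\mu_n-\mu_s).$$

Then $\Delta W=(t+1)\Delta\mu$, and $W=\tilde O(t^{0.6})$ by (17).

Write $m_s-m_n=(\mu_s-\mu_n)e_n+(\chi,0)$. Applying $G_n$ gives

$$A_n\chi=\eta_n-\eta_s+O(|m_s-m_n|^2)=\tilde O(t_s^{-1/2}).$$

Since $G_ne_n=0$, Taylor's formula now gives

$$G_se_n=(\mu_s-\mu_n)b_n+\tilde O(t_s^{-1/2}).$$

Apply the first expression in (18) to $e_n$, and use $G_s=G_n+\tilde O(t_s^{-0.4})$. We obtain

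$$(Je)_\xi=-A^TbW+O(t_0)+\tilde O(\sqrt t).$$

By (6) and (19),

$$\gamma=\frac{bW}t+O(t_0/t)+\tilde O(t^{-1/2}),\tag{20}$$

and the constant in $O(t_0/t)$ is again independent of $M$.

The bound on $W$ found so far is too weak to improve (7). The improvement comes from a cancellation in the product $jW$. By (20), the vector $\omega=(t+1)\gamma-bW$ is $\tilde O(S)$. By (15) and (16),

$$\begin{aligned}\Delta(jW)&=(t+1)j'\Delta\mu+W\Delta j\\ &=W|\gamma|^2+\omega\cdot r-\frac{b\cdot\omega}j+\langle S\rangle\\ &=\frac{|\gamma|^2}j\,(jW)+\langle S\rangle.\end{aligned}$$

The sum of $|\gamma|^2/j$ is bounded uniformly in $\varepsilon$. Its part over $t\le T$ is at most $C(t_0+T^{0.2})/j_0$, and its later terms are $\tilde O(t^{-1.3})$. Since $W_0=0$, Gronwall's inequality gives $jW=\tilde O(S\sqrt t)$. Hence $W=\tilde O(\sqrt t)$, and (20) becomes

$$\gamma=O(t_0/t)+\tilde O(t^{-1/2}).$$

For $M$ large, every bound in (7) therefore holds at all $n\le\bar n$.

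We also record a consequence of (10), (14) and (19), valid for $n<\bar n$:

$$\begin{gathered}(t+1)\Gamma=I+O(t_0/t)+\tilde O(t^{-0.3}),\\ \Delta(t\eta)=\big(I-(t+1)\Gamma\big)\eta-(t+1)\Gamma\Big(v-\frac b{2j}\Big)+\tilde O(t^{-0.8}).\end{gathered}\tag{21}$$

### 5.4 The Initial Phase

Let $n\le\bar n$ and $t\le T$. The sum of $1/j$ up to time $t$ is $O(t/t_0)=O(\sqrt t)$. Summing (15), with (8)–(10), gives

$$j=j_0+\sum_{s<n}|\gamma_s|^2+O(\sqrt t\log^2t)+\tilde O(\sqrt{t_0}+t^{1/4}).$$

By the choice of $T$, both remainders are $o(t_0)$. Thus $\frac34j_0\le j\le Ct_0$.

In (21), the sum of $\|I-(t+1)\Gamma\|/t$ is bounded. Gronwall's inequality and (9) give $|t\eta|\le C\sqrt t\log t$.

Hence (8) also holds, and $t_{\bar n}>T$. At time $T$ we have

$$|T\eta|\le C\sqrt T\log T,\qquad ct_0\le j\le Ct_0.\tag{22}$$

### 5.5 The Collapse Phase

For $t\ge T$ and $n<\bar n$, equations (10), (15) and (21) reduce to

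$$\begin{aligned}\Delta(t\eta)&=-v+\frac b{2j}+\langle t^{-1/4}\rangle,\\ \Delta j&=-b\cdot v-b\cdot\eta+\frac{3|b|^2}{2j}+\langle t^{-1/4}\rangle.\end{aligned}\tag{23}$$

Summation gives $j=\tilde O(\sqrt t)$. Put

$$\hat b=b/|b|,\qquad U=t\,\hat b\cdot\eta,\qquad Z=j/|b|,\qquad \hat v=\hat b\cdot v.$$

By (13), the increments of $\hat b$ and $1/|b|$ are $\langle t^{-0.9}\rangle$. Therefore

$$\Delta U=-\hat v+\frac1{2Z}+\langle t^{-1/4}\rangle,\qquad \Delta Z=-\hat v+\frac3{2Z}-\frac Ut+\langle t^{-1/4}\rangle.\tag{24}$$

For $n\ge\bar n$, define $\hat v$ using a fixed unit vector. The variables $\hat v$ after time $T$ are then i.i.d. standard normal and independent of the history up to $T$. Adding independent Brownian bridges makes them the unit increments of a Brownian motion $w$ on $[T,\infty)$.

Let $(U^*,Z^*)$ solve (3) with $l=1$, with this $w$, and with the same initial value as $(U,Z)$ at time $T$. By (22), the initial value of $F$ is at most a power of $\log T$. Lemma 2(b) shows that, with probability tending to one,

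$$Z^*(t)\ge t^{1/2-a/2}\qquad\text{for all }t\ge T.\tag{25}$$

We add (25) to $\mathcal G_\varepsilon$. We also require the oscillation of $w$ on each $[t_n,t_{n+1}]$ to be at most $\log t_n$.

Extend $U$ and $Z$ as step functions of $t$. By (24) and (9), they satisfy the integral form of (3) on $[T,t_{\bar n}]$, up to remainders $\rho_1,\rho_2=\tilde O(t^{1/4})$.

The pair $(U-\rho_1,Z-\rho_2)$ is continuous, and its second component is positive by (8). Also

$$\frac1Z-\frac1{Z-\rho_2}=\tilde O(t^{-3/4}),\qquad \frac{\rho_1}t=\tilde O(t^{-3/4}).$$

So this pair solves (3) with an additional drift $\tilde O(t^{-3/4})$. Since $\frac13+\frac34>1.01$, the integral in Lemma 2(a) is bounded. Thus

$$|Z-Z^*|\le Ct^{1/3}\qquad\text{on }[T,t_{\bar n}].\tag{26}$$

By (25) and (26), $j\ge ct^{1/2-a/2}$. Summing the first equation of (23) then gives $|t\eta|\le Ct^{1/2+a/2}$. For small $\varepsilon$ these imply (8) at every $n\le\bar n$. No bound can fail at $\bar n$, so $\bar n=\infty$ on $\mathcal G_\varepsilon$.

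### 5.6 End of the Proof

By (17), $m_n$ converges to some $m_\infty$, and $|m_n-m_\infty|=\tilde O(t^{-0.4})$. By (8), $h(m_\infty)=h(x_*)$.

The limit $m_\infty$ is a function of the observations and of the randomness used in sampling. Given $h(x_*)$, these are independent of $x_*$. The conditional law of $x_*$ given $h(x_*)$ has no atoms in $\mathcal B$, because $(h,\zeta)$ is a chart there. Hence $\mathbb P(m_\infty=x_*\in\mathcal B)=0$. This proves (a).

Start a solution $(X,Y)$ of (4) at $\tau=\log T$ from an independent point with the invariant law, and drive it by $w$. Lemma 2(a) and (26) give

$$Z_n=\sqrt{t_n}\,Y_{\log t_n}+O(t_n^{1/3}).$$

By (6) and (7), $P=uu^T/(|b|Z)+O(1/t)$ and $u=e(m_\infty)+\tilde O(t^{-0.4})$. Since $|b|=\kappa|e|^2$ and $\log Y_\tau=o(\tau)$, the expansion in (b) follows, as does the rate for $\|P_n\|$. The last inequality in (b) follows from (a), because the quadratic form is at least $|x_*-m_n|^2/\|P_n\|$.

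Finally, fix $n$ with $t_n\ge T$, and restart (4) from a deterministic point at time $\log t_n$. The restarted solution is independent of the history up to $t_n$. By Lemma 2, it converges in law to the invariant law and its distance from $(X,Y)$ tends to zero. Thus $Y_\tau$ converges in law to $\nu$ conditionally on any event of positive probability determined by a finite history. The same holds for $\mathcal G_\varepsilon$, which can be approximated in probability by such events. Together with (b), this proves the last assertion. ◇

## 6 Several Missing Measurements

Theorem 1 might suggest that the exponent $1/2$ holds for any number of missing measurements. We show that it does not, in a model where the reduction to (3) is exact.

Let $x=(\xi,\zeta)\in\mathbb R\times\mathbb R^l$ and $h(x)=\xi+\frac12|\zeta|^2$. Fix a state $x_*$, and observe $dy=h(x_*)\,dt+dw$ for $t\ge t_0$, where now $t_0>0$ is arbitrary.

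Gaussian moment matching in continuous time is the Itô assumed density filter [3]. It differs from the Stratonovich filter of [2]; see [15]. For quadratic $h$, with $H=\nabla^2h$ and innovation $d\iota=dy-E_qh\,dt$, it reads

$$dm=P\nabla h(m)\,d\iota,\qquad dP=PHP\,d\iota-P\nabla h(m)\nabla h(m)^TP\,dt.\tag{27}$$

Take the symmetric initial condition $m=(\xi_0,0)$, $P=\operatorname{diag}(1/t_0,\,p_0I_l)$, with $p_0>0$. The solution has the form $m=(\xi_t,0)$, $P=\operatorname{diag}(1/t,\,p_tI_l)$, where

$$d\xi=\frac{d\iota}t,\qquad dp=p^2\,d\iota,\qquad d\iota=dw+\Big(h(x_*)-\xi-\frac{lp}2\Big)dt.$$

By Itô's formula, $U=t(h(x_*)-\xi)$ and $Z=1/p$ solve (3).

The gradient $\nabla h(m)$ is constant along this solution. The EKF, which lacks the term $PHP\,d\iota$, keeps $p_t=p_0$ from the same initial condition. The collapse below is therefore not caused by a moving linearization point.

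Write $\bar p_t=t^{-1}\int_{t_0}^tp_s\,ds$ for the time average of the reported variance.

**Theorem 2** *For the filter (27), with this sensor and this initial condition, the following hold as $t\to\infty$.*

*(a) If $l=1$, then $1/(\sqrt t\,p_t)$ converges in distribution to $\nu$.*

*(b) If $l=2$, then $\sqrt{t/\log t}\;\bar p_t$ converges in distribution to $\frac12\chi_6$, where $\chi_6$ is the length of a standard Gaussian vector in $\mathbb R^6$.*

*(c) If $l\ge3$, then $t^{2/(l+2)}\,\bar p_t$ converges almost surely to a finite, strictly positive limit.*

**Proof:** Part (a) is Lemma 2(c). For the other parts, the first equation of (3) gives

$$\tfrac l2\,t\,\bar p_t=U_t-U_{t_0}+w_t-w_{t_0}.\tag{28}$$

It therefore suffices to study $V=U/\sqrt t$. We shift $\tau$ so that it starts at zero.

We have $dV=(l/(2Y)-V/2)\,d\tau-dB$. Hence $V\ge V^0$, where $V^0$ is the Ornstein–Uhlenbeck process $dV^0=-\frac12V^0d\tau-dB$ with the same initial value. Consequently

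$$\mathcal LY^4=(2l+10)Y^2-4VY^3-2Y^4\le C(1+|V^0|^4)-Y^4.$$

Since $X\ge(l+2)V^0-lY$, it follows that

$$\sup_\tau\mathbb E\big[Y_\tau^4+(X_\tau)_-^4\big]<\infty.\tag{29}$$

*Part (b).* Here (4) and (5) give

$$dX=Y\,d\tau-2\,dB,\qquad d(Q/4)=(6-2Y^2)\,d\tau-(X+2Y)\,dB.$$

Thus $\mathbb EQ_\tau=O(1+\tau)$, and

$$\int_0^L\mathbb EY\,d\tau=\mathbb EX_L-X_0=O(\sqrt L).$$

Hölder's inequality and (29) give $\int_0^L\mathbb EY^2d\tau=O(L^{2/3})$. They also give $\int_0^L\mathbb E|XY|\,d\tau=O(L^{3/2})$.

Consider $R_s=Q_{Ls}/(4L)$ and note that $(X+2Y)^2=Q+4XY$. The finite variation part of $R$ is $6s$, and its quadratic variation is $4\int_0^sR$, up to errors that vanish in probability, locally uniformly, as $L\to\infty$.

We use the diffusion approximation theorem [16, Chapter 7, Theorem 4.1]. It says that continuous semimartingales converge in law to a diffusion if their initial laws converge, their characteristics approximate those of the diffusion in this sense, and its martingale problem is well posed with continuous coefficients. Hence $R$ converges to the squared Bessel process

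$$dR=6\,ds+2\sqrt{|R|}\,dB,\qquad R_0=0,$$

whose value at time one has the law of $\chi_6^2$.

By (29), $X_\tau/(2\sqrt\tau)$ converges in law to $\chi_6$. Since $V=(X+2Y)/4$, the variable $V_\tau/\sqrt\tau$ converges in law to $\frac12\chi_6$. Now apply (28).

*Part (c).* Here $\alpha>0$, and

$$e^{-\alpha\tau}X_\tau=X_0+\frac{l^2}{l+2}\int_0^\tau e^{-\alpha s}Y_s\,ds-2\int_0^\tau e^{-\alpha s}dB_s.$$

By (29), this converges almost surely to a finite limit $K\ge0$. Since $Y>0$,

$$K\ge e^{-\alpha\tau}\Big(X_\tau-2\int_\tau^\infty e^{-\alpha(s-\tau)}dB_s\Big).$$

The integral is $\mathcal N(0,1/(2\alpha))$ and independent of the past. Given the past up to $\tau$, the probability that $K>0$ is therefore at least $\Phi(\sqrt{\alpha/2}\,X_\tau)$, where $\Phi$ is the standard normal distribution function. By Lévy's zero–one law, $X_\tau\to-\infty$ almost surely on $\{K=0\}$. By (29) and Fatou's lemma this event is null, so $K>0$.

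Finally, $dY^2\le(l+3+2|V^0|Y)\,d\tau-2Y\,dB$. With (29) and Doob's inequality, this bounds $\mathbb E\sup_{[i,i+1]}Y^2$ uniformly in $i$. By Borel–Cantelli, $e^{-\alpha\tau}Y_\tau\to0$ almost surely, so $e^{-\alpha\tau}V_\tau\to K/(l+2)$. Since $\frac12+\alpha=l/(l+2)>\frac12$, the Brownian term in (28) is negligible, and the claim follows. ◇

## 7 Application to GPS with Three Satellites

Hold the receiver, the clock bias and the satellites fixed in the single-difference observation equation (35) of [1]. The state is $(\mathbf r,\delta)\in\mathbb R^4$, with the clock bias $\delta$ measured in units of length. Up to known constants, the observation functions are

$$h^i(\mathbf r,\delta)=|\mathbf r-\mathbf s_i|+\delta,\qquad i=1,2,3.$$

**Corollary 1** *Suppose that the three unit vectors $\mathbf n_i=(\mathbf r-\mathbf s_i)/|\mathbf r-\mathbf s_i|$ are defined and distinct at the prior mean. Then (A1) and (A2) hold for every nonsingular noise covariance, so Theorem 1 applies under its conditions on the prior and the number of particles.*

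**Proof:** Three distinct points of a sphere are not collinear, so the gradients $(\mathbf n_i,1)$ are linearly independent. A nonzero vector $(\mathbf z,z_0)$ orthogonal to all of them has $\mathbf z\ne0$. The Hessian of $h^i$ in that direction is

$$\frac{|\mathbf z|^2-(\mathbf n_i\cdot\mathbf z)^2}{|\mathbf r-\mathbf s_i|}.$$

It vanishes only if $\mathbf n_i=\pm\mathbf z/|\mathbf z|$, which cannot hold for three distinct vectors. Multiplication by $R^{-1/2}$ preserves both assumptions. ◇

The following are order-of-magnitude estimates. The collapse becomes visible when $\kappa\sqrt n$ reaches the prior precision, and $1/\kappa$ is about the range times the noise standard deviation. For GPS carrier phase this product is of order $10^4$ to $10^5\ \mathrm{m}^2$. A metre-level prior is therefore unaffected over an outage as short as the one simulated in [1]. For beacons at $10$ m with $10$ cm noise the product is $1\ \mathrm{m}^2$, and the effect can be expected much sooner.

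## 8 Concluding Remarks

Under the assumptions of Theorem 1, repeated Gaussian projection removes uncertainty that the observations do not remove. The rate and the limit law depend on the sensor only through one curvature. This is consistent with the bounds of [1], since the natural parameter here leaves every bounded set.

Three restrictions remain. The state is static. The required growth of $N_n$ was chosen for convenience, to separate the effect from sampling error. The exponents for $l\ge2$ are proved only for the symmetric continuous-time model. It would be of interest to know whether these exponents are universal, and how process noise changes the collapse.
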